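# Exact Distributed Assignment in Subquadratic Time over Dynamic Networks with Short Messages

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the linear assignment problem for $n$ agents, each of which knows only its own benefits and broadcasts $O(\log n)$ bits per round. The network is undirected and connected in every round. Otherwise it is controlled by an adversary who sees the past, but not the current coin tosses. Published methods need about $n^2$ rounds or more in this setting. We show that, for $O(n)$ tasks and polynomially bounded integer benefits, a randomized algorithm finds an exactly optimal assignment in $O(n^{59/30}\log^2 n)$ rounds with high probability. Local computation is not restricted. The algorithm takes as prices the center of an ellipsoid that follows a path through the dual polytope. A few large samples of the benefits, spread by network coding, account for the first order motion of this ellipsoid. The second order remainder is corrected by a sublinear number of individually flooded bids. The same bound holds for solving sparse linear programs with $O(n)$ variables and polynomially bounded data to inverse polynomial accuracy.**

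## I. Introduction

In the linear assignment problem, each of $n$ agents must receive a different task, and the sum of the resulting benefits is to be as large as possible. When the agents are mobile robots, every row of the benefit matrix resides with a different agent, and the links between agents keep changing. This paper asks how many rounds of communication an optimal assignment requires when a message is only as long as a single bid.

Zavlanos, Spesivtsev and Pappas [1] adapted the auction algorithm [2] to such networks by spreading the prices with a maximum rule. For benefits of range $C$ and network diameter $\Delta$, they give a bound of $O(\Delta n^2\lceil C/\epsilon\rceil)$ rounds for coming within $n\epsilon$ of the optimum. Each of their messages contains the entire price vector. The distributed simplex and Hungarian methods [3], [4] are exact, but their messages also contain order $n$ numbers.

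Short messages lead to the model of Kuhn, Lynch and Oshman [5], where two separate obstacles appear at $n^2$ rounds.

The first is *adaptivity*. The cutting plane protocol of Blikstad *et al* [6] finds an optimal assignment after $O(n\log n)$ benefits have been announced (see also [7], [8]). Each announcement depends on the previous one and may take $n$ rounds to spread. This gives $O(n^2\log n)$ rounds. Interior point methods need only $\tilde O(\sqrt n)$ iterations [9], but all agents make announcements in each of them.

The second is *dissemination*. The best published bound for spreading one short message from every agent to all others is $O(n^2/\log n)$ rounds, due to Haeupler and Karger [10]. Deterministic algorithms that only forward messages cannot do better [11], [12], and a subquadratic bound is posed as a problem in [13] even for oblivious adversaries.

We overcome both obstacles. For $O(n)$ tasks and polynomially bounded integer benefits, our algorithm finds an optimal assignment in $O(n^{59/30}\log^2 n)$ rounds with high probability, against the adaptive adversary of [10]. To our knowledge, no published algorithm achieves $O(n^{2-c})$ for a constant $c>0$. We reduce the assignment problem to about $n^{29/30}$ single announcements and $n^{1/6}$ all-to-all disseminations, and we carry out each dissemination in $O(n^{9/5}\log^2n)$ rounds.

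Several earlier ideas are used. The dissemination routine builds on random linear network coding [14], Haeupler's projection analysis [15], random forwarding [10], and sampling from symmetric differences [11], which we implement by isolation [16]. The pricing algorithm combines the method of inscribed ellipsoids [17] with Clarkson's reweighting [18]. Its second order estimate is an analogue of the log-concavity argument used for simulated annealing in [19].

Section II states the model and the problem. Section III develops the dissemination routine, and Section IV presents the pricing algorithm and proves the main result, Theorem 4.5.

## II. Problem Formulation

Let $\mathcal V=\{1,\dots,n\}$ be the set of agents. Every agent knows $n$ and its own index. We count rounds of communication and place no limit on local computation or memory.

*Definition 2.1 (Dynamic Network):* In round $t$, an adversary who knows the inputs and all earlier events, including earlier coin tosses, selects a connected undirected graph $\mathcal G(t)$ on $\mathcal V$. Every agent then tosses fresh coins and, without knowing its neighbors, broadcasts one message of $O(\log n)$ bits. All of its neighbors in $\mathcal G(t)$ receive this message.

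*Problem 1 (Assignment with Short Messages):* There are $m$ tasks, where $n\le m=O(n)$. Agent $i$ knows integer benefits $\beta_{i1},\dots,\beta_{im}$ of absolute value at most $C=n^{O(1)}$, and all agents know $m$ and $C$. Every agent must output the same injective map $\alpha$ from agents to tasks, and this map must maximize $\sum_i\beta_{i\alpha(i)}$.

Information known to all agents is called *public*. If every agent repeatedly broadcasts the smallest value it has seen, then by connectivity the minimum is public after $n$ rounds. We call this operation a *flood*.

We assume that $n$ is sufficiently large. *With high probability* means with probability at least $1-n^{-c}$ for any prescribed constant $c$, on which the hidden constants may depend. We use the following form of the Chernoff bound. If $Y_1,\dots,Y_k\in[0,1]$ and each $Y_i$ has conditional mean at least $p$ given the past, then

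$$\Pr\Big[\sum_{i=1}^k Y_i\le pk/2\Big]\le e^{-pk/8}.\tag{1}$$

We often apply (1) to the first $k$ rounds of a type that is determined before the coins of the round are tossed. If fewer than $k$ such rounds occur, the missing variables are set to one.

Any subquadratic solution of Problem 1 must move a linear number of bits across the network in subquadratic time, as the next observation shows.

*Proposition 2.2:* A $T$-round algorithm for Problem 1 with $n=m=3h$ allows one designated agent to send $h$ bits to another in $T$ rounds, in any dynamic network of $h$ agents, with the same success probability.

*Proof:* The sender and the receiver each simulate $h$ additional agents, attached to them as leaves. Take tasks $(i,0)$ and $(i,1)$ for $i\le h$, and $h$ further tasks. If the $i$th bit is $z_i$, the sender's $i$th leaf has benefit one for $(i,z_i)$. The receiver's $i$th leaf has benefit one for both $(i,0)$ and $(i,1)$. All other benefits are zero. Every optimal assignment gives the receiver's $i$th leaf the task $(i,1-z_i)$. ■

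## III. Dissemination over Dynamic Networks

Let

$$D=\lfloor n^{1/5}\rfloor,\qquad g=D^2,\qquad B=D^3,$$

and let $\mathbb F$ be the field of size $q=2^b$, where $b$ is a sufficiently large constant multiple of $\lceil\log_2 n\rceil$. We first show how to make a matrix $x\in\mathbb F^g\otimes\mathbb F^B$ public when each of its $g$ rows is known to some agent.

Ordinary network coding attaches a long coefficient vector to every message. We instead maintain a short public list of subspaces, relative to which coefficient vectors have short names.

### A. Symbols and Exchanges

Agents store linear equations about $x$. Let $K_u\subseteq\mathbb F^g\otimes\mathbb F^B$ be the span of the coefficient vectors stored by agent $u$, including those of the rows it knows initially. We say that $u$ *holds* a subspace $W\subseteq\mathbb F^g$ if $W\otimes\mathbb F^B\subseteq K_u$. A sum of held subspaces is held.

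Fix a public rule for choosing bases. If $v_1,v_2,\dots$ is the basis of $W\otimes\mathbb F^B$ and $r\in\mathbb F$, let

$$W[r]\triangleq\sum_k r^{k-1}v_k .$$

We call $\langle W[r],x\rangle$ the *symbol* of $W$ with *label* $r$. Symbols are always sent with their labels. We need the following fact.

(S) *A subspace $K$ that does not contain $W\otimes\mathbb F^B$ contains $W[r]$ for fewer than $B\dim W$ labels $r$.*

Indeed, take a linear functional that vanishes on $K$ but not on $W\otimes\mathbb F^B$. It maps $W[r]$ to a nonzero polynomial in $r$ of degree less than $B\dim W$.

Given a public list of at most $3D$ subspaces $W_1,W_2,\dots$, the *signature* $J_u$ is the set of indices of the subspaces that $u$ holds at the start of the round.

In an *exchange*, agent $u$ takes a label $r$ and draws $\ell\in\{1,\dots,b\}$ and $\xi,\zeta,z\in\mathbb F$ uniformly and independently. Identify the indices with distinct field elements, and let $R$ be the set of indices $j$ for which the first $\ell$ bits of $\xi j+\zeta$ vanish. Agent $u$ broadcasts $r,\ell,\xi,\zeta,z$ and the two sums

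$$\sum_{j\in J_u\cap R}z^j,\qquad \sum_{j\in J_u\cap R}\langle W_j[r],x\rangle .\tag{2}$$

A neighbor $v$ computes the same sums with $J_v$ in place of $J_u$ and subtracts them from (2). If the first difference equals $z^j$ for some $j\notin J_v$, then $v$ records the second difference as the symbol of $W_j$ with label $r$.

The test passes and the record is correct when $R\cap(J_u\triangle J_v)=\{j\}$. Otherwise the test for $j$ passes only if $z$ is a root of a nonzero polynomial of degree at most $3D$. With high probability this never happens during the first $n^3$ rounds. Our routine finishes earlier, so we may analyze the process in which all tests are exact.

*Lemma 3.1:* Let $u$ and $v$ be neighbors with $s=|J_u\triangle J_v|\ge1$. For every $j\in J_u\setminus J_v$, agent $v$ receives a symbol of $W_j$ from $u$ with probability at least $1/(8bs)$. Moreover, with probability at least $1/(16b)$, one of the two agents receives from the other a symbol of a subspace that it does not hold.

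*Proof:* With probability $1/b$, the number $p=2^{-\ell}$ satisfies $1/(4s)<p\le1/(2s)$. Given $\ell$, the events $j\in R$ are pairwise independent and have probability $p$. Hence $R\cap(J_u\triangle J_v)=\{j\}$ with probability at least $p(1-(s-1)p)\ge1/(8s)$. For the second claim, sum these disjoint events over the larger of the sets $J_u\setminus J_v$ and $J_v\setminus J_u$. ■

### B. Making a Matrix Public

Algorithm 1 maintains public subspaces $U_1,\dots,U_d$, with $d\le D$. Every agent is *attached* to one of them, which it holds, and each $U_i$ has at least one attached agent.

In each step, a random line of every $U_i$ is spread. The agents then exchange symbols until few signatures remain, and these signatures define the next list.

**Algorithm 1** Dissemination of a Matrix

**Require:** Every row of $x$ is known to some agent. Initially $d=1$ and all agents are attached to $U_1=\{0\}$.

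For $h=1,\dots,6g$, perform the following step.

1. *Draw.* Agent 1 floods a uniform $r\in\mathbb F$. Let the *line* $L_i$ be the span of $\sum_k r^{k-1}u_{ik}$, where $(u_{ik})_k$ is the basis of $U_i$. If $U_i=\{0\}$, then $L_i=\{0\}$.
2. *Push.* For $64bnD^2$ rounds, run the exchange for the list $L_1,\dots,L_d$. In each round, an agent attached to $U_i$ also broadcasts $i$ and a new symbol of $L_i$.
3. *Relay.* For each $i$ in turn, spend $60nD$ rounds as follows. Holders of $L_i$ broadcast new symbols of $L_i$. Every other agent broadcasts a uniformly random one of the distinct symbols of $L_i$ that it has received in this step, if there are any.
4. *Merge.* Let $(W_j)$ consist of $U_1,\dots,U_d,L_1,\dots,L_d$ and, if $h\le g$, the $h$th coordinate axis of $\mathbb F^g$. Repeat the following *attempt* until it succeeds.
   - Run the exchange for $nD^2$ rounds, with uniformly random labels.
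   - Agent 1 then draws one of these rounds uniformly and floods its number.
   - List the distinct signatures of that round, stopping after $D+1$. The attempt succeeds if there are at most $D$.
5. *Update.* The new subspaces are $\sum_{j\in J}W_j$, one for each listed signature $J$. Every agent is attached according to its signature in the selected round.

In the push and the relay, the label of a new symbol encodes the sender and the round, so symbols created in different rounds have different labels.

Signatures are listed in lexicographic order, with one flood per bit. Thus an attempt takes $O(nD^2)$ rounds. Note also that the subspace to which an agent is attached never shrinks.

*Proposition 3.2:* With high probability, the following holds in every step and for every nonempty $Z\subseteq\{1,\dots,d\}$. Let $A$ be the set of agents attached to some $U_i$ with $i\in Z$. After the relay, at least $\min\{n,|A|+n/g\}$ agents hold some $L_i$ with $i\in Z$.

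*Proof:* We first show that, with high probability, the relay has the following effect.

(R) *For each $i$, fewer than $n$ distinct symbols of $L_i$ are received during the push by agents that still do not hold $L_i$ after the relay.*

Consider a relay round for $L_i$. Let $Q$ be the set of labels of $L_i$ that the current non-holders have received in this step. By (S), each non-holder has fewer than $B$ of them. A *gain* is a pair consisting of a non-holder and a label that it receives for the first time.

Suppose that $|Q|\ge n$. For each $r\in Q$, the non-holders that have $r$ form a nonempty proper subset of $\mathcal V$. Choose a link $(u_r,v_r)$ leaving this subset, and let $k_u$ be the number of labels $r$ with $u_r=u$.

Fix $u$ with $k_u\ge1$. If one of the corresponding agents $v_r$ is a holder, then $u$ certainly gains a new label. Otherwise, with probability at least $k_u/B$, agent $u$ broadcasts one of these labels $r$, and $v_r$ gains it. These events are independent for different $u$, and the gains are distinct. Their expected number is at least $|Q|/B\ge n/B\ge1$. By the Chernoff bound for independent variables, the round has at least $n/(2B)$ gains with probability at least $1-e^{-1/8}>1/9$. Call such a round *productive*.

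At most $n$ rounds create a new holder, and the remaining rounds have fewer than $nB$ gains in total. Hence there are at most $n+2B^2\le3nD$ productive rounds. By (1), except with probability $e^{-5nD/6}$, one of the $60nD$ rounds has $|Q|<n$. Every label counted in (R) belongs to $Q$ in that round. This proves (R).

We turn to the push. Call $L_i$ a *$Z$-line* if $i\in Z$, and let $A_t\supseteq A$ be the set of agents that hold a $Z$-line at the start of round $t$. Fix a set $Y\subseteq\mathcal V\setminus A$ with $|Y|<n/g$ and $A\cup Y\ne\mathcal V$. As long as $A_t\subseteq A\cup Y$, choose a link $(u,v)$ with $u\in A_t$ and $v\notin A_t$. There are two types of rounds.

- *Type 1: $v\notin Y$.* By Lemma 3.1, agent $v$ receives a symbol of a $Z$-line with probability at least $1/(8bD)$.
- *Type 2: $v\in Y$.* With probability at least $1/(16b)$, an agent of $Y$ receives a symbol of a line that it does not hold. If $u\in A$, this is certain, because $u$ broadcasts its own line. If $u\in Y$, it follows from Lemma 3.1.

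By (S), the event described for type 2 occurs in at most $|Y|DB<nD^2$ rounds. By (1), there are therefore fewer than $32bnD^2$ rounds of type 2, except with probability $e^{-nD^2/4}$.

If $A_t\subseteq A\cup Y$ throughout the push, at least $32bnD^2$ rounds then have type 1. Except with probability $e^{-nD/2}$, more than $2nD$ of them deliver a symbol of a $Z$-line to an agent outside $A\cup Y$. There are at most $4^n$ pairs $(Z,Y)$, so with high probability this implication holds for all pairs, in every step.

If the proposition failed for $Z$, we could take $Y$ to be the set of agents outside $A$ that hold a $Z$-line after the relay. More than $2n$ distinct symbols of one $Z$-line would then have been received by agents that do not hold it after the relay. This contradicts (R). ■

The adversary can prolong a merge by maintaining many signatures. In doing so, it lets the agents learn quickly, which is possible only for a limited time.

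*Proposition 3.3:* With high probability, all merges together take $O(bnD^4)$ rounds.

*Proof:* Process the symbols that an agent receives in a merge round one at a time. Their labels are uniform and independent. By (S), a symbol of a subspace not yet held fails to increase $\dim K_v$ with probability at most $gB/q$. With high probability no such failure occurs in the first $n^3$ rounds, and we assume this.

Call an exchange round of a merge *rich* if it starts with more than $D$ distinct signatures. By connectivity, we can choose $D$ links whose endpoints have different signatures. Let $Y_t$ be the fraction of these links that deliver a symbol. By Lemma 3.1, its conditional mean is at least $1/(16b)$.

If no signature changes during the round, then $\sum_v\dim K_v$ increases by at least $DY_t$. This sum never exceeds $ngB=nD^5$. If some signature changes, then the largest subspace held by some agent grows, and this happens at most $ng$ times. Consequently,

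$$\sum_{t\text{ rich}}Y_t\le nD^4+ng\le2nD^4 .$$

By (1), with high probability there are fewer than $64bnD^4$ rich rounds.

It follows that at most $128bD^2$ attempts have half or more of their rounds rich. Every other attempt succeeds with probability at least $1/2$, since the round to be listed is drawn afterwards. Only $6g$ attempts succeed in total. By (1), with high probability there are fewer than $24g$ attempts of the second kind. Each attempt takes $O(nD^2)$ rounds. ■

*Proposition 3.4:* With high probability, Algorithm 1 makes $x$ public in $O(n^{9/5}\log n)$ rounds.

*Proof:* Apart from its merge, each of the $6D^2$ steps takes $O(bnD^2)$ rounds. Together with Proposition 3.3, this gives the time bound.

Following [15], we say that an agent *senses* a nonzero vector $\mu\in\mathbb F^g$ if the subspace to which it is attached is not contained in $\mu^\perp$. After step $h\le g$, an agent that initially knew row $h$ is attached to a subspace containing the $h$th axis. So after $g$ steps, every nonzero $\mu$ is sensed by some agent.

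Call a later step *good* for $\mu$ if $L_i\not\subseteq\mu^\perp$ whenever $U_i\not\subseteq\mu^\perp$. Given the past, a step fails to be good with probability at most $Dg/q\le q^{-1/2}$, since a failure makes $r$ a root of one of at most $D$ nonzero polynomials of degree less than $g$. The probability that some $\mu$ has fewer than $g$ good steps among the last $5g$ is therefore at most

$$q^g\,2^{5g}\,q^{-2g}=(32/q)^g .$$

In a good step, apply Proposition 3.2 with $Z=\{i:U_i\not\subseteq\mu^\perp\}$. Every agent that holds a $Z$-line after the relay senses $\mu$ after the update. Thus the number of agents that sense $\mu$ grows by at least $n/g$, or reaches $n$.

At the end, every agent senses every nonzero $\mu$. Hence every agent holds $\mathbb F^g$ and knows $x$. ■

### C. All-to-All Dissemination

*Theorem 3.5:* Suppose that $n$ tokens of $O(\log n)$ bits are indexed by $1,\dots,n$, and that each is known to some agent. With high probability, all of them can be made public in $O(n^{9/5}\log^2n)$ rounds.

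*Proof:* For each index in turn, all agents that know the token broadcast it, for $\lceil n/D\rceil$ rounds. This takes $O(n^{9/5})$ rounds. Afterwards every token is known to at least a fraction $1/D$ of the agents. Call the tokens that an agent knows at this time its *stock*.

We continue in batches $j=0,1,\dots$, ending when $2^j$ exceeds a large constant multiple of $D\log n$. In batch $j$, agent 1 draws $2^j$ agents uniformly and independently, and floods their names. For each draw, the drawn agent lists the tokens of its stock that no earlier batch has published, using one field element for each token and its index. It floods the length of the list and cuts the list into rows of length $B$. Algorithm 1 then publishes the rows of the batch, $g$ at a time, with padding where necessary.

With high probability every token is listed, since the draws are independent of the stocks. Consider a token that belongs to a fraction $f$ of the stocks. It is listed in batch $j$ only if the previous $2^j-1$ draws missed it. By Markov's inequality, the probability that it is listed at least $k$ times in batch $j$ is at most

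$$(1-f)^{2^j-1}(1+f)^{2^j}2^{-k}\le2^{1-k}.$$

Each token is listed in at most one batch, so with high probability the lists have total length $O(n\log n)$. They fill $O(n\log n/B+D\log n)=O(g\log n)$ rows. Since there are $O(\log n)$ batches, Algorithm 1 is called $O(\log n)$ times. The additional floods take $O(nD\log n)$ rounds. ■

We call one application of Theorem 3.5 a *dissemination*.

## IV. Distributed Pricing Algorithm

Theorem 3.5 does not by itself solve Problem 1. It does not accelerate sequential announcements, and $\sqrt n$ disseminations already cost more than $n^2$ rounds. We need an algorithm that uses both few floods and few disseminations.

We describe it for a linear program

$$\text{minimize } c^Ty\quad\text{subject to}\quad s_e(y)\triangleq a_e^Ty-\beta_e\ge0,\quad e\in\mathcal C,\tag{3}$$

in $N$ variables, which is to be solved to accuracy $\epsilon$. In the assignment problem, $y$ consists of the net values of the agents and the prices of the tasks, and announcing a constraint amounts to placing a bid. For $\mathcal H\subseteq\mathcal C$, let $\mathrm{opt}(\mathcal H)$ be the optimal value under the constraints in $\mathcal H$.

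*Assumption 4.1:* We have $n\le N=O(n)$, and $c$ and $\epsilon$ are public. Furthermore:

1. Every constraint has $a_e\ne0$, is encoded in $O(\log n)$ bits, and is owned by one agent.
2. The set $\mathcal C$ contains the public set $\mathcal C_0$ of facets of a cube $[0,\rho]^N$, where $\rho\ge1$.
3. A public number $\Gamma=n^{O(1)}$ exceeds $|\mathcal C|$, $\rho$, $\|c\|_1$ and $1/\epsilon$.
4. The ball inscribed in the cube is feasible for (3).

### A. A Path of Ellipsoids

For $\mathcal C_0\subseteq\mathcal H\subseteq\mathcal C$ and $\lambda>0$, define

$$\Phi_{\mathcal H}(\lambda)\triangleq\max\big\{\ln\det P-\lambda c^Ty\ :\ P\succ0,\ \|Pa_e\|\le s_e(y)\text{ for all }e\in\mathcal H\big\}.\tag{4}$$

The constraints say that the ellipsoid $\{y+Pz:\|z\|\le1\}$ satisfies $\mathcal H$. The maximum is attained because the cube is bounded. The agents select a maximizer $(y,P)$ by a common deterministic rule. We call a constraint $e$ *$\theta$-violated* if

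$$s_e(y)<(1-\theta)\|Pa_e\| .$$

The information missing from $\mathcal H$ is measured by the *gap*

$$\gamma_{\mathcal H}(\lambda)\triangleq\Phi_{\mathcal H}(\lambda)-\Phi_{\mathcal C}(\lambda)\ge0 .$$

Problem (4) is convex and strictly feasible. Hence there are multipliers $\nu_e\ge0$, supported on the tight constraints, such that

$$\lambda c=\sum_e\nu_ea_e,\qquad PT+TP=2P^{-1},\qquad\text{where } T=\sum_e\frac{\nu_ea_ea_e^T}{\|Pa_e\|}.$$

Since $P\succ0$, the matrix equation has the unique solution $T=P^{-2}$. Set $\tau_e=\nu_es_e(y)$ and $u_e=Pa_e/\|Pa_e\|$. We obtain a decomposition of the identity, as in John's theorem [20]:

$$\sum_e\tau_eu_eu_e^T=I,\qquad\sum_e\tau_e=N .\tag{5}$$

Let $y'$ and $P'\succ0$ be arbitrary. Write $\varrho_e=s_e(y')/s_e(y)$ and $A=P'P^{-1}$. Then

$$\lambda c^T(y'-y)=\sum_e\tau_e(\varrho_e-1).\tag{6}$$

By (5) and concavity of the logarithm, we also have the standard inequality

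$$\ln\det A=\tfrac12\sum_e\tau_e\,u_e^T\ln(A^TA)\,u_e\le\sum_e\tau_e\ln\|Au_e\|=\sum_e\tau_e\ln\frac{\|P'a_e\|}{s_e(y)} .\tag{7}$$

*Proposition 4.2:* Under Assumption 4.1, the following hold.

(a) If $0<\theta\le1$ and $e$ is $\theta$-violated, then adding $e$ to $\mathcal H$ decreases the gap by at least $\theta^2/16$.

(b) For each $\lambda$ there are numbers $\tau_e^\star\ge0$ with sum $N$, independent of $\mathcal H$, with the following property. If the maximizer $(y,P)$ for $\mathcal H$ has $s_e(y)>0$ for all $e\in\mathcal C$, then

$$\gamma_{\mathcal H}(\lambda)\le\sum_{e\in\mathcal C}\tau_e^\star\ln\frac{\|Pa_e\|}{s_e(y)} .$$

(c) If $0<\delta\le1/2$, then $\gamma_{\mathcal H}\big((1+\sqrt\delta)\lambda\big)\le2\gamma_{\mathcal H}(\lambda)+2\delta N$.

*Proof:* (a) Let $(y',P')$ be the maximizer for $\mathcal H\cup\{e\}$. By (6), the gap decreases by

$$\kappa=\sum_f\tau_f(\varrho_f-1)-\ln\det A .$$

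We may assume that $\kappa\le1/4$. Let $\psi(t)=t-1-\ln t$, and note that $\psi(t)\ge(t-1)^2/(2\max\{1,t\})$.

Put $z=P^{-1}(y'-y)$. Whenever $\tau_f>0$, we have $\|Au_f\|\le\varrho_f=1+u_f^Tz$. By (7) and (5),

$$\kappa\ge\sum_f\tau_f\psi(\varrho_f)\ge\frac{\|z\|^2}{2(1+\|z\|)} .$$

Since $\kappa\le1/4$, this gives $\|z\|\le1$, and then $\|z\|\le2\sqrt\kappa$.

We also have $\varrho_f\ge\|Au_f\|\ge u_f^T(A^TA)^{1/2}u_f$. By (5), it follows that $\kappa\ge\sum_i\psi(\sigma_i)$, where the $\sigma_i$ are the singular values of $A$. Hence every $\sigma_i$ is at least $1-\sqrt{2\kappa}$. The new constraint now yields

$$(1-\sqrt{2\kappa})\|Pa_e\|\le\|P'a_e\|\le s_e(y')=s_e(y)+(Pa_e)^Tz\le(1-\theta+2\sqrt\kappa)\|Pa_e\| .$$

Therefore $\theta\le4\sqrt\kappa$.

(b) Let $\tau^\star$ be the weights (5) of the maximizer $(y^\star,P^\star)$ for $\mathcal C$. Apply (6) and (7) at this maximizer, with $(y,P)$ as the second pair. This gives

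$$\gamma_{\mathcal H}(\lambda)\le\sum_e\tau_e^\star\Big(\ln\frac{\|Pa_e\|}{s_e(y^\star)}+1-\frac{s_e(y)}{s_e(y^\star)}\Big).$$

The claim follows from $1-t\le-\ln t$.

(c) The function $\Phi_{\mathcal C}$ is a maximum of affine functions of $\lambda$, so it is convex. Substituting $\tilde y=\lambda y$ and $\tilde P=\lambda P$ in (4) gives

$$\Phi_{\mathcal H}(\lambda)+N\ln\lambda=\max\big\{\ln\det\tilde P-c^T\tilde y\ :\ \|\tilde Pa_e\|\le a_e^T\tilde y-\lambda\beta_e,\ e\in\mathcal H\big\}.$$

The objective is concave and the constraints are jointly convex in $(\tilde y,\tilde P,\lambda)$, so this function of $\lambda$ is concave. Consequently $\gamma_{\mathcal H}(\lambda)+N\ln\lambda$ is concave. Comparing its values at $\lambda$ and $(1\pm\sqrt\delta)\lambda$, we obtain

$$\gamma_{\mathcal H}\big((1+\sqrt\delta)\lambda\big)+\gamma_{\mathcal H}\big((1-\sqrt\delta)\lambda\big)\le2\gamma_{\mathcal H}(\lambda)-N\ln(1-\delta).$$

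Gaps are nonnegative, and $-\ln(1-\delta)\le2\delta$. ■

Part (c) is the source of the saving. If the gap is kept at $O(\delta N)$, then a relative step of $\sqrt\delta$ along the path opens a gap of only $O(\delta N)$. By part (a), the whole path then needs only about $\sqrt\delta N$ bids that are $\frac12$-violated. Only these bids are flooded one at a time. The much more numerous slight violations are handled by sampling.

### B. The Algorithm and Its Convergence

Fix $0<\delta\le1/2$ and let $M=\lceil8N\delta^{-1}\ln\Gamma\rceil$. In Algorithm 2, the set $\mathcal H$ and the parameter $\lambda$ are public, and hence so is the maximizer $(y,P)$ of (4). The weight $w_e$ is kept by the owner of $e$.

**Algorithm 2** Distributed Pricing

**Require:** A program (3) that satisfies Assumption 4.1. Initially $\mathcal H=\mathcal C_0$ and $\lambda=\delta/\Gamma^2$.

1. Start a *phase* by setting $w_e:=1$ for all $e\in\mathcal C$.
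2. Repeat the following *pass* until $\lceil6\delta^{-1}\ln\Gamma\rceil$ passes of this phase are complete.
   - Compute a public number $\hat W$ between $\sum_ew_e$ and $2\sum_ew_e$.
   - Include each $e$ in a sample $\mathcal Q$ independently, with probability $\min\{1,Mw_e/\hat W\}$. Make $\mathcal Q$ public.
   - Add constraints to $\mathcal H$ one at a time, recomputing $(y,P)$ after each addition. Add a $\delta$-violated member of $\mathcal Q$ if there is one. Otherwise, use a flood to find and add a $\frac12$-violated member of $\mathcal C$.
   - The pass is *aborted* once it has made $N$ additions. It is *complete* if a flood finds no such constraint. In the latter case, double the weight of every $\delta$-violated constraint.
3. If $\lambda\ge N/\epsilon$, return $y$ and $\mathcal H$. Otherwise set $\lambda:=(1+\sqrt\delta)\lambda$ and go to line 1.

Additions from $\mathcal Q$ follow a common deterministic rule and need no communication. To compute $\hat W$, every agent rounds its total weight up to a power of two, and the exponents are disseminated. A second dissemination publishes the number of sampled constraints at each agent. This gives the members of $\mathcal Q$ consecutive indices, so $\lceil|\mathcal Q|/n\rceil$ further disseminations publish $\mathcal Q$.

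*Theorem 4.3:* Let Assumption 4.1 hold and take $\delta=n^{-1/15}\log^2n$. With high probability, Algorithm 2 ends within $O(n^{59/30}\log^2n)$ rounds. It returns a public set $\mathcal H$ and a public point $y$ that is feasible for (3) and satisfies $c^Ty\le\mathrm{opt}(\mathcal H)+\epsilon$.

*Proof:* Consider a pass, and let $W$ be the total weight at its start. A complete pass adds fewer than $N$ constraints. Hence there are at most $\Gamma^N$ possibilities for its final set of $\delta$-violated constraints, and they are determined before $\mathcal Q$ is drawn. The sample misses a fixed set of weight greater than $\delta W/2$ with probability at most $e^{-M\delta/4}\le\Gamma^{-2N}$.

At the end of a complete pass, no member of $\mathcal Q$ is $\delta$-violated. So, except with probability $\Gamma^{-N}$, the pass multiplies the total weight by at most $1+\delta/2$. Also $|\mathcal Q|\le2M$, except with probability $e^{-M/3}$. We assume that both statements hold in every pass.

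We claim that every phase ends with gap at most $3\delta N$. Let $k=\lceil6\delta^{-1}\ln\Gamma\rceil$, and let $\tau^\star$ be given by Proposition 4.2(b). Suppose that, at the end of each of the $k$ complete passes, the $\delta$-violated constraints have $\tau^\star$-weight greater than $\delta N$. At the end of the phase we would then have

$$k\delta\ln2<\frac1N\sum_e\tau_e^\star\ln w_e\le\ln\sum_ew_e\le\ln\Gamma+\frac{k\delta}2 .$$

This is impossible, because $\ln2-\frac12>\frac16$.

Thus some complete pass ends with $\tau^\star$-weight at most $\delta N$ on the $\delta$-violated constraints. No constraint is $\frac12$-violated at that time, so Proposition 4.2(b) gives

$$\gamma_{\mathcal H}(\lambda)\le N\ln\frac1{1-\delta}+\delta N\ln2\le3\delta N .$$

Later additions cannot increase the gap, which proves the claim.

By Proposition 4.2(c), every phase after the first starts with gap at most $8\delta N$. The first phase does too. Indeed, Hadamard's inequality gives $\det P\le(\rho/2)^N$ for every ellipsoid in the cube. The inscribed ball attains this bound and is feasible, so the initial gap is at most $\lambda\rho\|c\|_1\le\delta$.

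Proposition 4.2(a) now shows that a phase adds at most $512\delta N$ constraints by flooding, and at most $128N/\delta$ constraints altogether. In particular, at most $128/\delta$ of its passes are aborted. A phase therefore has $O(\delta^{-1}\log n)$ passes, each of which uses $O(\delta^{-1}\log n)$ disseminations and at most one unsuccessful flood.

There are $O(\delta^{-1/2}\log n)$ phases. By Theorem 3.5, with high probability all disseminations succeed, and the total number of rounds is

$$O\big(\delta^{1/2}n^2\log n+\delta^{-5/2}n^{9/5}\log^5n\big)=O\big(n^{59/30}\log^2n\big).$$

The last pass is complete, so $y$ is feasible. If $y'$ satisfies the constraints in $\mathcal H$, then (5) and (6) give $\lambda c^T(y'-y)\ge-N$. Hence $c^Ty\le\mathrm{opt}(\mathcal H)+N/\lambda\le\mathrm{opt}(\mathcal H)+\epsilon$. ■

The condition on the inscribed ball can be dropped if small violations are allowed.

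*Corollary 4.4:* Suppose that (3) is feasible, satisfies Assumption 4.1 except for item 4, and has coefficients of absolute value at most $\Gamma$. With high probability, in $O(n^{59/30}\log^2n)$ rounds the agents find a point $y$ of the cube such that $c^Ty\le\mathrm{opt}(\mathcal C)+\epsilon$ and $s_e(y)\ge-\epsilon$ for all $e$.

*Proof:* Add two variables in $[0,\rho]$ and let $\sigma$ be their sum. On the ball inscribed in the new cube, $\sigma\ge\rho/4$. For $e\notin\mathcal C_0$, replace $s_e$ by $s_e+M_1\sigma$, where $M_1=n^{O(1)}$ is large enough to make this ball feasible. Replace the objective by $c^Ty+M_2\sigma$.

Theorem 4.3 gives $c^Ty+M_2\sigma\le\mathrm{opt}(\mathcal C)+\epsilon$, so $\sigma\le(\rho\|c\|_1+\epsilon)/M_2$. A sufficiently large $M_2=n^{O(1)}$ ensures that $M_1\sigma\le\epsilon$. ■

We can now solve the assignment problem. The second part of the theorem gives the almost equilibrium guarantee of [1].

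*Theorem 4.5:* In every dynamic network as in Definition 2.1, the following hold with high probability.

(a) Problem 1 is solved exactly in $O(n^{59/30}\log^2n)$ rounds.

(b) Suppose that $n\le m=O(n)$, that the benefits are real with $|\beta_{ij}|\le C$, and that $C$ and $\epsilon$ are public with $C/\epsilon=n^{O(1)}$. Within the same bound, the agents obtain an assignment $\alpha$ that is within $n\epsilon$ of optimal, together with public prices $p_j\ge0$ such that

$$\beta_{i\alpha(i)}-p_{\alpha(i)}\ge\max_j\{\beta_{ij}-p_j\}-\epsilon\qquad\text{for all }i .$$

*Proof:* (a) After adding a common constant to the benefits and enlarging $C$, we may assume that $1\le\beta_{ij}\le C$. Since $m\ge n$, every matching of maximum weight then assigns all agents. Consider the program

$$\text{minimize }\sum_i\pi_i+\sum_jp_j\quad\text{subject to}\quad\pi_i+p_j\ge\beta_{ij},\quad y=(\pi,p)\in[0,4C]^{n+m}.$$

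On the inscribed ball we have $\pi_i+p_j\ge(4-2\sqrt2)C>C$, so Assumption 4.1 holds.

The upper bounds of the cube do not affect optimal values, because every coordinate can be truncated at $C$. By Egerváry's theorem [21], $\mathrm{opt}(\mathcal H)$ is therefore the largest weight of a matching that uses only pairs $(i,j)$ whose constraints belong to $\mathcal H$.

Theorem 4.3 with accuracy $1/2$ gives

$$\mathrm{opt}(\mathcal H)\le\mathrm{opt}(\mathcal C)\le c^Ty\le\mathrm{opt}(\mathcal H)+\tfrac12 .$$

Both optimal values are integers, so they are equal. Every agent outputs the lexicographically first matching $\alpha$ of maximum weight in $\mathcal H$. This is an optimal assignment.

(b) In part (a), the quantity

$$c^Ty-\sum_i\beta_{i\alpha(i)}=\sum_i\big(\pi_i+p_{\alpha(i)}-\beta_{i\alpha(i)}\big)+\sum_{j\text{ unassigned}}p_j$$

is at most $1/2$, and all terms on the right are nonnegative. Hence

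$$\beta_{i\alpha(i)}-p_{\alpha(i)}\ge\pi_i-\tfrac12\ge\max_j\{\beta_{ij}-p_j\}-\tfrac12 .$$

Apply this to the integer benefits $\lfloor2\beta_{ij}/\epsilon\rfloor$, and multiply the prices by $\epsilon/2$. The error for each agent is at most $\epsilon/4+\epsilon/2<\epsilon$. Rounding loses at most $n\epsilon/2$ of the total benefit. ■

## V. Conclusions

We showed that, for $O(n)$ tasks and polynomially bounded integer benefits, an optimal assignment can be computed in truly subquadratic time with messages the size of one bid, even if the topology changes in every round. The pricing algorithm reduces the number of sequential bids polynomially below $n$, and coding spreads the remaining bids polynomially faster than flooding them one by one.

The result is asymptotic and concerns communication only. It uses randomization and requires that the adversary not see the coin tosses of the current round. We do not expect the exponent $59/30$ to be optimal. A line network gives a lower bound of $\Omega(n)$ rounds, and we leave open both the true exponent and the existence of a deterministic subquadratic algorithm.

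## References

[1] M. M. Zavlanos, L. Spesivtsev and G. J. Pappas. *A Distributed Auction Algorithm for the Assignment Problem*, IEEE Conference on Decision and Control, 2008.

[2] D. P. Bertsekas and D. A. Castañon. *Parallel Synchronous and Asynchronous Implementations of the Auction Algorithm*, Parallel Computing, vol. 17, 1991.

[3] M. Bürger, G. Notarstefano, F. Bullo and F. Allgöwer. *A Distributed Simplex Algorithm for Degenerate Linear Programs and Multi-Agent Assignments*, Automatica, vol. 48, 2012.

[4] S. Chopra, G. Notarstefano, M. Rice and M. Egerstedt. *A Distributed Version of the Hungarian Method for Multirobot Assignment*, IEEE Transactions on Robotics, vol. 33, 2017.

[5] F. Kuhn, N. Lynch and R. Oshman. *Distributed Computation in Dynamic Networks*, ACM Symposium on Theory of Computing, 2010.

[6] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai. *Nearly Optimal Communication and Query Complexity of Bipartite Matching*, IEEE Symposium on Foundations of Computer Science, 2022.

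[7] S. S. Vempala, R. Wang and D. P. Woodruff. *The Communication Complexity of Optimization*, ACM-SIAM Symposium on Discrete Algorithms, 2020.

[8] Y. Cheng, T. Jiang, P. Sawettamalya and H. Yu. *On the Communication Complexity of Maximum Matching and Negative-Weight Shortest Paths*, arXiv:2607.05751, 2026.

[9] S. Forster and T. de Vos. *The Laplacian Paradigm in the Broadcast Congested Clique*, ACM Symposium on Principles of Distributed Computing, 2022.

[10] B. Haeupler and D. R. Karger. *Faster Information Dissemination in Dynamic Networks via Network Coding*, ACM Symposium on Principles of Distributed Computing, 2011.

[11] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun and E. Viola. *On the Complexity of Information Spreading in Dynamic Networks*, ACM-SIAM Symposium on Discrete Algorithms, 2013.

[12] B. Haeupler and F. Kuhn. *Lower Bounds on Information Dissemination in Dynamic Networks*, International Symposium on Distributed Computing, 2012.

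[13] J. Augustine, C. Avin, M. Liaee, G. Pandurangan and R. Rajaraman. *Information Spreading in Dynamic Networks under Oblivious Adversaries*, International Symposium on Distributed Computing, 2016.

[14] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong. *A Random Linear Network Coding Approach to Multicast*, IEEE Transactions on Information Theory, vol. 52, 2006.

[15] B. Haeupler. *Analyzing Network Coding Gossip Made Easy*, ACM Symposium on Theory of Computing, 2011.

[16] L. G. Valiant and V. V. Vazirani. *NP Is as Easy as Detecting Unique Solutions*, Theoretical Computer Science, vol. 47, 1986.

[17] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh. *The Method of Inscribed Ellipsoids*, Soviet Mathematics Doklady, vol. 37, 1988.

[18] K. L. Clarkson. *Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small*, Journal of the ACM, vol. 42, 1995.

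[19] A. T. Kalai and S. Vempala. *Simulated Annealing for Convex Optimization*, Mathematics of Operations Research, vol. 31, 2006.

[20] K. Ball. *An Elementary Introduction to Modern Convex Geometry*, in Flavors of Geometry, Cambridge University Press, 1997.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003, Chapter 17.
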